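# COUNTABLY MANY JUNCTION TIMES SUFFICE FOR LINEAR-CONVEX OPTIMAL CONTROL PROBLEMS WITH MIXED CONSTRAINTS AND ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimal control problems on a compact interval with essentially bounded controls, affine dynamics and finitely many mixed inequality constraints. The coefficients of the dynamics are real analytic. The running cost and the constraint functions are real analytic, finite everywhere, and jointly convex in the state and the control. We prove that if such a problem has an optimal solution, then it has one that is analytic outside a countable compact set of times. No constraint qualification, condition on the rank or order of the constraints, or strict convexity is assumed. The result follows from a theorem on interior feasibility: if the constraint set is bounded, then outside a countable compact set of times a Slater condition holds locally, once the implicit affine equalities have been eliminated.

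**Keywords.** Convex optimal control, Nonregular mixed constraints, Regularity of solutions, Junction times, Slater condition

## 1. Introduction

Much of the theory of constrained optimal control concerns processes made of finitely many smooth arcs; see the survey [17] and the second-order theory in [9]. Analytic data do not guarantee this structure. Junction times accumulate in Fuller's problem [25] and in Robbins' problem with a third-order state constraint [20], and both problems are linear-convex.

Finitely many arcs do suffice in several special classes. Among them are linear systems with controls in a cube [16], certain continuous linear programs [19, 23], and geodesics around an analytic obstacle [2]. For analytic single-input systems without state constraints, Sussmann [24] showed that every reachable point can be reached by a control that is analytic on an open dense set, whose complement may have positive measure. Boarotto and Sigalotti [8] obtained a countable singular set for time-optimal controls of generic single-input systems.

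Mixed constraints without a rank condition are harder to handle. Their multipliers may be finitely additive, and the costate may jump or degenerate [6, 11, 5]. In the linear-convex case, Becerril and Hermosilla [7] characterized optimality with costates of bounded variation. This removed the piecewise smoothness required by the classical sufficient conditions. Their necessary conditions use a Slater condition and exclude equality constraints that involve the state. Two questions arise from that work. How far from piecewise smooth can the solutions be forced to be? And how badly can the Slater condition fail?

In this paper we answer both questions for analytic data. Theorem 2.1 shows that countably many junction times always suffice. Theorem 2.2 shows that, for bounded constraint sets, a local Slater condition can be restored at all but countably many times. The constraints may be curved in the control, linearly dependent and of any order. Affine equalities of any index are allowed, and the problem need not have normal multipliers. As far as we know, no structure theorem was available in this generality.

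The proof rules out an uncountable set of bad times by building a family of analytic extremals along it. We use several known ideas:

- Relations are differentiated at accumulation points of junction times, as in [8] and, with analytic stratifications, in the sub-Riemannian preprint [1].
- Implicit equalities are eliminated, as in facial reduction [10].
- Nondegenerate multipliers are obtained from endpoints that can be joined to the interior, as in [13, 3].
- Two extremals are compared through the monotonicity of convex Hamiltonian systems [22].

The main new steps are three. The first is a theorem of the alternative over a ring of differential operators, used to leave the boundary of the constraints. The second is an estimate that linearizes curved constraints against unbounded multipliers. The third is a comparison argument that needs no strict convexity.

Section 2 states the problem and the theorems. Section 3 constructs the reduced system, a costate and the analytic extremals. Section 4 completes the proofs, and Section 5 contains a discussion and examples.

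## 2. Statement of the Problem and Main Results

We study the problem

$$
(\mathrm P)\qquad\begin{cases}
\text{Minimize} & J(x,u):=\displaystyle\int_0^1\ell(t,x(t),u(t))\,dt+g(x(0),x(1)),\\
\text{over all} & (x,u)\in AC([0,1];\mathbb R^n)\times L^\infty([0,1];\mathbb R^m),\\
\text{such that} & \dot x=A(t)x+B(t)u+\varphi(t)\quad\text{a.e.},\\
& f_i(t,x,u)\le 0\quad\text{a.e.},\quad i=1,\dots,k.
\end{cases}
$$

The function $g:\mathbb R^{2n}\to\mathbb R\cup\{+\infty\}$ is arbitrary, so it can encode any endpoint constraint. Pure state and pure control inequalities are special cases of the constraints. An equality $C(t)x+D(t)u=\zeta(t)$ is written as a pair of inequalities.

A *process* is a solution $z=(x,u)$ of the differential equation, with bounded control, on $[0,1]$ or on a subinterval. It is *admissible* if it satisfies the inequalities.

### 2.1. Standing assumptions

- **(A1)** $A,B,\varphi$ are real analytic near $[0,1]$, and $\ell,f_1,\dots,f_k$ are real analytic near $[0,1]\times\mathbb R^{n+m}$.
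- **(A2)** For each $t\in[0,1]$, the functions $\ell(t,\cdot)$ and $f_i(t,\cdot)$ are convex on $\mathbb R^{n+m}$.

**Notation.** We put $\Omega(t)=\{z: f_i(t,z)\le0\text{ for all }i\}$, and $\mathbf X(t)$ is its projection on the state space. The symbol $\nabla$ denotes the gradient in $z$, a star denotes transposition, and $c,C$ denote positive constants.

*Subanalytic* means globally subanalytic. We use the following facts from [12]. This class is stable under first-order definitions and admits selections. Closure preserves dimension. Finitely many subanalytic sets and maps have a compatible finite stratification into analytic manifolds on which the maps are analytic and of constant rank.

We also use Glaeser's inequality [14]. If $F\ge0$ is $C^2$ on an open set, then on each compact subset

$$|DF|\le C\sqrt F,\tag{1}$$

where $C$ depends only on a compact neighborhood of that subset and on a $C^2$ bound for $F$ there.

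### 2.2. Main results

A process is *countably piecewise analytic* if it has a representative that is analytic outside a countable compact subset of $[0,1]$.

**Theorem 2.1.** *Assume (A1) and (A2). Let $(x,u)$ be an admissible process on $[0,1]$ and let $\varepsilon>0$. Then there is a countably piecewise analytic admissible process $(x',u')$ such that*

$$x'(0)=x(0),\qquad x'(1)=x(1),\qquad J(x',u')\le J(x,u),\qquad \|u'-u\|_{L^1}\le\varepsilon .$$

*In particular, if* (P) *has an optimal solution, then it has a countably piecewise analytic one.*

**Remark 2.1.** If the optimal solution is unique, it is therefore countably piecewise analytic. This applies to a solution of finite cost when $g$ is convex and each $\ell(t,\cdot)$ is strictly convex. The case $\ell=g=0$ shows that in general not every solution has this property.

For the second result, fix two endpoints. Let $\mathcal T$ be the convex set of admissible processes on $[0,1]$ with these endpoints.

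**Definition 2.1.** A *reduction* on an open interval $I\subset(0,1)$ is a substitution

$$x=x_0(t)+P_1(t)y,\qquad u=u_0(t)+P_2(t)y+P_3(t)v,$$

with analytic coefficients and with $P_1(t),P_3(t)$ injective, such that:

(i) every process in $\mathcal T$ has this form a.e. on $I$;

(ii) $Ax+Bu+\varphi-\dot x_0-\dot P_1y$ belongs to the range of $P_1(t)$ for all $(t,y,v)$.

Its *dimension* is the number of components of $(y,v)$, which may be zero.

By (ii), the dynamics becomes an analytic affine equation for $(y,v)$. The constraints remain analytic and convex. After deleting those that have become identically zero, we obtain the *reduced system*.

**Definition 2.2.** A time $t\in(0,1)$ is *regular* if, on some open interval containing $t$, there is a reduction for which some process in $\mathcal T$ makes every constraint of the reduced system at most $-c<0$ a.e. The set of all other times in $[0,1]$ is denoted by $\Sigma$.

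**Theorem 2.2.** *Assume (A1) and (A2). Suppose that $\mathcal T\neq\emptyset$ and that the sets $\Omega(t)$, $t\in[0,1]$, are uniformly bounded. Then $\Sigma$ is compact and countable.*

## 3. The Reduced System and its Extremals

The regular times form an open set, so $\Sigma$ is compact. Throughout this section and Section 4.1, we assume the hypotheses of Theorem 2.2 and **suppose that $\Sigma$ is uncountable**.

Let $S$ be the set of two-sided condensation points of $\Sigma$. It contains all but countably many points of $\Sigma$. Hence every one-sided neighborhood of a point of $S$ contains uncountably many points of $S$. A *portion* of $S$ is a nonempty intersection of $S$ with an open interval. The property just stated survives when we pass to a portion or delete a countable set.

Choose a sequence $(z_j)_{j\ge1}$ that is $L^2$-dense in $\mathcal T$, and fix

$$z=(x,u):=\sum_{j\ge1}2^{-j}z_j\in\mathcal T .$$

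### 3.1. A minimal reduction

The identity is a reduction. Among the reductions on intervals that meet $S$, choose one of least dimension. We work with its reduced system on a relatively compact subinterval $I$ meeting $S$, and we keep the original notation for this system. We replace $S$ by $S\cap I$ whenever $I$ is made smaller.

**Lemma 3.1.** *After making $I$ smaller, the following hold.*

(i) *For every $t\in I$ there is a point at which all the $f_i(t,\cdot)$ are negative.*

(ii) *Let $\hat z$ be an analytic curve on an open subinterval meeting $S$, with $f_i(t,\hat z(t))\equiv0$ for some $i$. Then $\nabla f_i(t,\hat z(t))\cdot(z(t)-\hat z(t))$ does not vanish a.e. on that subinterval.*

*Proof.* We first show that, on an interval meeting $S$, the processes in $\mathcal T$ cannot all lie in an analytic family $L(t)$ of proper affine subspaces.

Suppose they do. Off a discrete set of times, the state projections of the $L(t)$ form an analytic family. Along each process in $\mathcal T$, the vector $(1,Ax+Bu+\varphi)$ is a.e. tangent to the graph of this family. This is an affine condition on $(x,u)$. Add it to the equations of $L(t)$, and pass to a subinterval meeting $S$ on which the new family is analytic. Repeat until the dimension stops decreasing. A parametrization of the final family is a reduction of smaller dimension, which is impossible.

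The affine hull of $\Omega(t)$ depends subanalytically on $t$, hence analytically off a finite set. By the preceding argument, we may assume that $\Omega(t)$ has nonempty interior. We may also assume that no $f_i(t,\cdot)$ is identically zero. If $f_i(t,\cdot)$ vanished at an interior point of $\Omega(t)$, it would vanish nearby by convexity, and everywhere by analyticity. This proves (i).

For (ii), part (i) gives $\nabla f_i(t,\hat z)\ne0$, and convexity gives $\nabla f_i(t,\hat z)\cdot(z_j-\hat z)\le0$ for every $j$. Equality for $z$ forces equality for each $z_j$, and then for all of $\mathcal T$. This was excluded above. □

### 3.2. Generic position

**Lemma 3.2.** *Let $\gamma$ be a bounded continuous map from $S$ into a Euclidean space. After passing to a portion, $\gamma(S)$ lies in a connected subanalytic analytic submanifold $Y$ with the following property: no compact subanalytic set of dimension less than $\dim Y$ contains the image of a portion.*

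*Proof.* Among the compact subanalytic sets that contain the image of a portion, take one of least dimension $d$. Outside a compact subanalytic set of smaller dimension, it is an analytic manifold of dimension $d$. By minimality, some point of the portion is mapped into this manifold. By continuity, a smaller portion is mapped into one of its components. □

To *shrink* means to replace $Y$ by a small connected open neighborhood of a point of $\gamma(S)$, and $S$ by a portion mapped into it. Lemma 3.2 lets us avoid any compact subanalytic set of smaller dimension in this way. By shrinking finitely many times, we can therefore arrange that:

- a given subanalytic subset of $Y$ containing $\gamma(S)$ is all of $Y$;
- a given subanalytic or analytic map on $Y$ is analytic and has constant rank;
- the span of a given family of analytic vector functions has constant dimension.

The family in the last item may be infinite, because a finite subfamily attains the maximal rank.

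### 3.3. Leaving the boundary

We call a continuous process *strict* at time $t$ if all the constraints are negative there.

**Lemma 3.3.** *After passing to a portion, there is $\eta>0$ with the following property. For each $a\in S$, there are continuous admissible processes on $[a,a+\eta]$ and on $[a-\eta,a]$ that have state $x(a)$ at time $a$ and are strict at every $t\ne a$.*

*Proof.* We treat the forward processes. The backward ones follow by reversing time and passing to a further portion.

Apply Lemma 3.2 to $\gamma(t)=(t,x(t))$, and call the resulting manifold $M$. Let $a\in S$, and let $\bar u$ be a limit of averages of $u$ over intervals $[a,b]$ with $b\in S$, $b\downarrow a$. Jensen's inequality gives $(x(a),\bar u)\in\Omega(a)$. The vector $(1,Ax+B\bar u+\varphi)$ at time $a$ is a limit of secants, so it is tangent to $M$.

After shrinking, there is thus an analytic feedback $\hat u(t,x)$ on $M$ that satisfies the constraints, has a constant set $\mathcal A$ of active indices, and makes

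$$\partial:=(1,\,Ax+B\hat u+\varphi)$$

a vector field on $M$. Its integral curves give analytic admissible processes $\hat z$. If $\mathcal A$ is empty, these processes prove the claim. Assume that it is not.

*An ordered division ring.* Let $\mathbb K$ be the fraction field of the analytic functions on $M$, with derivation $\partial$. Fix a maximal filter of nonempty open subsets of $S$. For a nonzero analytic function $F$, the set $\{F\circ\gamma\ne0\}$ is open and dense in $S$ by Lemma 3.2. Hence exactly one of $\{F\circ\gamma>0\}$ and $\{F\circ\gamma<0\}$ belongs to the filter. This orders $\mathbb K$. Any finitely many positive elements become positive analytic functions after shrinking.

Order the differential operators $\mathbb K[\partial]$ by the sign of the leading coefficient. This ring is a left and right Ore domain, and its division ring of fractions $\mathbb F$ embeds in the division ring $\mathbb K((\partial^{-1}))$ of formal pseudodifferential operators [15]. The same rule therefore orders $\mathbb F$.

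Let $\mathsf A=(\partial-A,\,-B)$, and let $\mathsf C$ have rows $\nabla f_i(t,x,\hat u)$, $i\in\mathcal A$. Motzkin's alternative holds over every ordered division ring, by Gaussian and Fourier–Motzkin elimination; see also [4]. It gives one of the following:

(a) a column $Z$ with $\mathsf AZ=0$ and every entry of $\mathsf CZ$ negative;

(b) rows $\pi$ and $\Lambda$ with $\Lambda\ge0$, $\Lambda\neq0$ and $\pi\mathsf A+\Lambda\mathsf C=0$.

Multiply by a positive common denominator, on the right in (a) and on the left in (b). Then all entries are differential operators. After shrinking, their coefficients are analytic and bounded, and the relevant leading coefficients have the stated signs and are bounded away from zero. Passing to a smaller portion, the process $\hat z$ through $(a,x(a))$ exists for a time independent of $a\in S$.

*Case (b) is impossible.* Extend $\delta=z-\hat z$ by zero to the left of $a$. Its state component vanishes at $a$, so $\mathsf A\delta=0$ in the sense of distributions. Thus $\sum_i\Lambda_i\sigma_i=0$, where

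$$\sigma_i=-\nabla f_i(t,\hat z)\cdot\delta\ge0 .$$

Test this identity with $\chi(t)=(b-t)_+^q$, where $q$ exceeds the orders of the operators and $b-a>0$ is small. If $\Lambda_i\ne0$, the formal adjoint of $\Lambda_i$ applied to $\chi$ is positive on $[a,b)$, because its highest-order term dominates. Hence $\sigma_i=0$ a.e. on $(a,b)$ for some $i$. This contradicts Lemma 3.1(ii).

*Case (a) gives the processes.* Let $r$ bound the orders of the entries of $Z$, take $q>2r$, and put $\zeta=Z[(t-a)^q]$. Then $\zeta$ solves the homogeneous dynamics and $\zeta(a)=0$. On an interval $[a,a+\eta]$ of uniform length,

$$\nabla f_i(t,\hat z)\cdot\zeta\le-c(t-a)^q\quad(i\in\mathcal A),\qquad|\zeta|^2\le C(t-a)^q .$$

By Taylor's formula, $\hat z+\varepsilon\zeta$ is strict on $(a,a+\eta]$ for small $\varepsilon>0$. □

### 3.4. A nondegenerate costate

Define the subspace $V(t)$ by

$$V(t)^\perp=\{q(t):\ \dot q=-A^*q\text{ and }B^*q\equiv0\text{ on }I\}.$$

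By analyticity, $V(t)$ is the set of states that the unconstrained homogeneous system can reach at time $t$ from zero, or steer from time $t$ to zero, within any given positive time.

We identify $L^\infty$ of an interval with the continuous functions on its Gelfand spectrum. Positive functionals on $L^\infty$ then become Radon measures on the spectrum. We write $\lambda_0$ for the one given by the Lebesgue integral. An integral $\int_a^b\cdots d\lambda_i$ is taken over the part of the spectrum where $a\le t\le b$.

**Lemma 3.4.** *On some compact interval whose interior meets $S$, there are positive functionals $\lambda_1,\dots,\lambda_k$ on $L^\infty$ and an arc $p$ of bounded variation such that*

$$f_i(t,z)=0\quad\lambda_i\text{-a.e.},\qquad B^*p\,\lambda_0=\sum_i\nabla_uf_i(t,z)\,\lambda_i,\tag{2}$$

*and $dp+A^*p\,dt$ is the time marginal of $\sum_i\nabla_xf_i(t,z)\lambda_i$. Moreover, $p(t)\notin V(t)^\perp$ at every interior time that is not an atom of the time marginals of the $\lambda_i$.*

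The equations for $p$ imply the following identity. If $\xi$ is Lipschitz, $v$ is bounded and $a<b$ are not atoms, then

$$\big[\langle p,\xi\rangle\big]_a^b=\int_a^b\langle p,\dot\xi-A\xi-Bv\rangle\,dt+\sum_i\int_a^b\nabla f_i(t,z)\cdot(\xi,v)\,d\lambda_i .\tag{3}$$

*Proof.* Take $a<t_0<b$ in $S$ with $b-a<\eta$. By Lemma 3.3, there is a process $z^-$ starting at $x(a)$ and strict on $(a,b]$, and a process $z^+$ ending at $x(b)$ and strict on $[a,b)$.

Let $\mathcal R^-$ be the set of states at time $t_0$ reached admissibly from $x(a)$. Let $\mathcal R^+$ be the set of states at time $t_0$ from which $x(b)$ is reached admissibly. Both are convex subsets of $x(t_0)+V(t_0)$ and contain $x(t_0)$. Relative to this affine space, $x^\pm(t_0)$ is an interior point of $\mathcal R^\pm$.

Suppose that the two interiors have a common point. For small $\varepsilon>0$ and both signs, it can be written as $(1-\varepsilon)y^\pm+\varepsilon x^\pm(t_0)$ with $y^\pm\in\mathcal R^\pm$. Concatenate the corresponding convex combinations of processes, and use $z$ outside $[a,b]$. The result belongs to $\mathcal T$ and has uniformly negative constraints near $t_0$. This contradicts $t_0\in\Sigma$.

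Hence there is a nonzero $p_0\in V(t_0)$ such that $x(t_0)$ maximizes $\langle p_0,\cdot\rangle$ on $\mathcal R^-$ and minimizes it on $\mathcal R^+$. In particular,

$$\langle p_0,x^+(t_0)-x(t_0)\rangle>0.\tag{4}$$

Fix $a'\in(a,t_0)$. Consider the convex set of processes on $[a,t_0]$ that start at $x(a)$ and are admissible on $[a,a']$. The remaining constraints, viewed in $L^\infty([a',t_0])$, have the Slater point $z^-$. The convex multiplier theorem [18, Section 8.3] gives positive functionals $\lambda_i$, with $\lambda_i(f_i(\cdot,z))=0$, such that $z$ minimizes

$$z'\mapsto-\langle p_0,x'(t_0)\rangle+\sum_i\lambda_i\big(f_i(\cdot,z')\big)$$

on this set. Define $p$ on $[a',t_0]$ by the stated measure equation and $p(t_0+)=p_0$. Varying the control on $[a',t_0]$ and integrating by parts gives (2).

Finally, let $s\in(a',t_0)$ be a time that is not an atom. Apply (3) to $z^+-z$ between $s$ and $t_0+$. By convexity and (2),

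$$\langle p_0,x^+(t_0)-x(t_0)\rangle\le\langle p(s),x^+(s)-x(s)\rangle .$$

Since $x^+(b)=x(b)$, we have $x^+(s)-x(s)\in V(s)$. Thus (4) gives $p(s)\notin V(s)^\perp$. □

From now on, $S$ is restricted to the interior of this interval, and the countably many atoms are deleted from it. Then $p$ is continuous at every point of $S$.

### 3.5. An estimate for the multipliers

The mass of $\lambda_i$ on an interval may be much larger than the length of the interval, and $u$ may oscillate. The next lemma shows that the constraint gradients can still be frozen, with an error that is small compared with that length.

**Lemma 3.5.** *Let $a\in S$, and let $b_j\downarrow a$ in $S$ be such that the averages of $u$ over $[a,b_j]$ converge to $\bar u$. Let $\hat z=(\hat x,\hat u)$ be an analytic curve near $a$, not necessarily a process, with*

$$\hat z(t)\in\Omega(t),\qquad\hat z(a)=(x(a),\bar u),\qquad\dot{\hat x}(a)=A(a)x(a)+B(a)\bar u+\varphi(a).$$

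*Suppose that its active set $\mathcal A$ is constant, and that every subfamily of $d_i(t):=\nabla_uf_i(t,\hat z(t))$, $i\in\mathcal A$, has constant rank. Then, with $b=b_j$ and $h=b-a$,*

$$\sum_{i\notin\mathcal A}\int_a^bd\lambda_i+\sum_{i\in\mathcal A}\int_a^b|\nabla f_i(t,z)-\nabla f_i(t,\hat z)|\,d\lambda_i=o(h).\tag{5}$$

*Proof.* Put $\delta=(\xi,v)=z-\hat z$. On $[a,a+2h]$ we have $|\xi|\le Ch$ and

$$\dot\xi=A\xi+Bv+\psi,$$

where $\psi$ is analytic and $\psi(a)=0$. Set $F_i(t,\delta)=f_i(t,\hat z(t)+\delta)$. For $i\in\mathcal A$, write

$$F_i(t,\delta)=c_i(t)\cdot\xi+d_i(t)\cdot v+R_i(t,\delta),\qquad c_i(t)=\nabla_xf_i(t,\hat z(t)).$$

The remainder $R_i$ is nonnegative and convex in $\delta$. By (1),

$$|\nabla R_i|+|\partial_tR_i|\le C\sqrt{R_i}.$$

We write $\rho_i=R_i(t,\delta(t))$.

*Step 1: splitting the multipliers.* The minimal dependent subfamilies of $(d_i(t))_{i\in\mathcal A}$ do not depend on $t$. Each has an analytic relation $\sum_ie_i(t)d_i(t)=0$ whose coefficients do not vanish on that subfamily. Call $e$ a *positive circuit* if these coefficients are positive.

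Let $\alpha\ge0$ be supported in $\mathcal A$. Subtract multiples of positive circuits from it, preserving nonnegativity, until the support of the remainder contains none. This gives

$$\alpha=\beta+r,\qquad\beta,r\ge0,\qquad\sum_i\beta_id_i=0,\qquad|r|\le C\Big|\sum_i\alpha_id_i\Big|.\tag{6}$$

The last inequality holds because no nontrivial nonnegative combination of the $d_i$ with $r_i>0$ vanishes. Differentiating the circuit relations and using $|\dot e_i|\le Ce_i$, we also get

$$\Big|\sum_i\beta_i\,\dot d_i\cdot w\Big|\le C\sum_i\beta_i|d_i\cdot w|\qquad(w\in\mathbb R^m).\tag{7}$$

Let $\alpha_0,\dots,\alpha_k$ be the densities of $\lambda_0,\dots,\lambda_k$ with respect to their sum $\lambda$. Fix a small $\varepsilon_0>0$. At a point of the spectrum, call a constraint index $i$ *near* if $i\in\mathcal A$ and $\rho_i\le\varepsilon_0$, and *far* otherwise. Let $\alpha_F$ be the sum of the far densities. Apply (6) to the near densities, taking the circuits in a fixed order so that $\beta$ and $r$ are measurable. Put

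$$\omega=\alpha_0+\alpha_F+\sum_i\beta_i\sqrt{\rho_i}.$$

By (2) and (6), $|r|\le C\omega+C\sqrt{\varepsilon_0}\,|r|$. We fix $\varepsilon_0$ so small that $|r|\le C\omega$. Define

$$K=\int_a^b\omega\,d\lambda,\qquad\Theta=\int_a^b\Big(\alpha_F+\sum_i\beta_i\rho_i\Big)d\lambda,\qquad m_h=\sum_{i\ge1}\int_a^bd\lambda_i .$$

Since $a$ is not an atom, $m_h\to0$. The Cauchy–Schwarz inequality gives

$$0\le K-h\le C\sqrt{m_h\Theta}.\tag{8}$$

*Step 2: a bound for $\Theta$.* If $i$ is far and $f_i(t,z)=0$, then $\nabla f_i(t,z)\cdot\delta\ge c$. For $i\notin\mathcal A$, this follows from convexity. For $i\in\mathcal A$, the quantity is nonnegative. It can vanish only if $f_i$ is constant on the segment $[\hat z,z]$, and then $\rho_i=0$. Compactness gives the bound. Therefore $\nabla_uf_i(t,z)\cdot v\ge c/2$ when $h$ is small.

If $i$ is near and $f_i(t,z)=0$, then

$$d_i\cdot v\ge-\rho_i-Ch,\qquad\nabla_vR_i\cdot v\ge\rho_i-Ch\sqrt{\rho_i}.$$

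Multiply the second relation in (2) by $v$ and use $\sum_i\beta_id_i=0$. The terms $r_i\rho_i$ cancel, and we obtain

$$\alpha_0\langle B^*p,v\rangle\ge\frac c2\alpha_F+\sum_i\beta_i\rho_i-Ch\,\omega .$$

Put $H=\langle p,\dot\xi\rangle$, so that $H=\langle B^*p,v\rangle+O(h)$. Integration yields

$$\Theta\le C\Big(\int_a^bH\,dt\Big)_++ChK.\tag{9}$$

*Step 3: $H\le CK$ a.e. on $(a,b)$.* Let $\chi$ be Lipschitz and supported in $[a,b]$, with $0\le\chi\le1$. For $0<s<h$, put $\delta^s(t)=\delta(t+s)$. The difference $\delta^s-\delta$ solves the homogeneous dynamics up to an error $O(s)$. Applying (3) to $\chi(\delta^s-\delta)$ and dividing by $s$ gives

$$-\int_a^b\dot\chi H\,dt\le Ch+\limsup_{s\downarrow0}\frac1s\sum_i\int_a^b\chi\,\nabla F_i(t,\delta)\cdot(\delta^s-\delta)\,d\lambda_i .\tag{10}$$

Introduce the nonnegative quantities

$$\sigma_i=-F_i(t+s,\delta^s),\qquad D_i=F_i(t,\delta^s)-F_i(t,\delta)-\nabla F_i(t,\delta)\cdot(\delta^s-\delta).$$

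Since $F_i(t,\delta)=0$ holds $\lambda_i$-a.e., so does

$$\frac1s\nabla F_i(t,\delta)\cdot(\delta^s-\delta)=-\frac{\sigma_i+D_i}s-\partial_tF_i(t,\delta^s)+O(s).\tag{11}$$

For $i\in\mathcal A$, we have $|d_i\cdot v^s|\le\sigma_i+R_i(t,\delta^s)+Ch$. With (7) and $\alpha_F+|r|\le C\omega$, this gives

$$\Big|\sum_{i\ge1}\alpha_i\,\partial_tF_i(t,\delta^s)\Big|\le C\omega+C\sum_i\beta_i\Big(\sigma_i+\sqrt{R_i(t,\delta^s)}+h\Big).\tag{12}$$

If $D_i=0$, then $F_i(t,\cdot)$ is affine on the segment $[\delta,\delta^s]$, and hence on the whole line by analyticity. A finite convex function that is affine on a line is affine, with the same slope, on all parallel lines [21, Section 8]. Thus $D_i=0$ implies $R_i(t,\delta^s)=R_i(t,\delta)$. This implication holds for arbitrary pairs of points. By compactness, for each $\varepsilon>0$ there is $C_\varepsilon$ such that

$$\sqrt{R_i(t,\delta^s)}\le\sqrt{\rho_i}+\varepsilon+C_\varepsilon D_i .$$

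Insert this into (12). For small $s$, the terms containing $\sigma_i$ and $D_i$ are absorbed by the negative term in (11). Letting $s\downarrow0$ and then $\varepsilon\downarrow0$ in (10), we find

$$-\int_a^b\dot\chi H\,dt\le CK.$$

Let $\chi$ rise linearly from $0$ to $1$ on $[a,b_{j'}]$, stay equal to $1$, and fall linearly to $0$ on a short interval at a Lebesgue point of $H$. The average of $H$ on $[a,b_{j'}]$ equals

$$\Big\langle p(a),\frac{\xi(b_{j'})}{b_{j'}-a}\Big\rangle+o(1).$$

It tends to zero as $j'\to\infty$, by the choice of $\dot{\hat x}(a)$. This proves the claim.

*Step 4: conclusion.* By (9) and Step 3, $\Theta\le ChK$. Then (8) gives first $K\le Ch$ and next $K-h=o(h)$. Since $|r|\le C\omega$, the left side of (5) is at most

$$C(K-h)+C\sum_{i\in\mathcal A}\int_a^b\sqrt{\rho_i}\,dt .$$

Admissibility gives $\rho_i\le-c_i\cdot\xi-d_i\cdot v$, and the average of $v$ over $[a,b_j]$ tends to zero. Hence $\int_a^b\rho_i\,dt=o(h)$, and (5) follows from the Cauchy–Schwarz inequality. □

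### 3.6. A family of analytic extremals

Apply Lemma 3.2 to $\gamma(t)=(t,x(t),p(t))$, and let $Y$ be the resulting manifold.

**Lemma 3.6.** *After shrinking, there are analytic functions $\hat u$ and $\mu\ge0$ on $Y$, and index sets $\emptyset\ne\mathcal A_+\subset\mathcal A$, with the following properties at every $y=(t,x,p)\in Y$. The point $(x,\hat u)$ lies in $\Omega(t)$ and has active set $\mathcal A$, the support of $\mu$ is $\mathcal A_+$, and*

$$B^*p=\sum_i\mu_i\nabla_uf_i,\qquad\Big(1,\ Ax+B\hat u+\varphi,\ -A^*p+\sum_i\mu_i\nabla_xf_i\Big)\in T_yY.\tag{13}$$

*The gradients are evaluated at $(t,x,\hat u)$.*

*Proof.* Shrink so that $(t,x,p)\mapsto(t,x)$ is a submersion of $Y$ onto a manifold $M$.

*The possible singular directions.* By Lemma 3.1(i) and the projection formula [7, Theorem 5.2], for any $w$ with $(x,w)\in\Omega(t)$ the normal cone $N=N_{\mathbf X(t)}(x)$ is

$$N=\Big\{\sum_i\beta_i\nabla_xf_i:\ \beta\ge0,\ \beta_if_i=0,\ \sum_i\beta_i\nabla_uf_i=0\Big\},\tag{14}$$

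with everything evaluated at $(t,x,w)$. This cone is polyhedral and depends only on $(t,x)$.

Let $E(y)$ be the span of the smallest face of $N$ containing

$$N_y=\{\nu\in N:(0,0,\nu)\in T_yY\}.$$

After shrinking, $E$ is analytic and the fibers of $Y\to M$ are connected. Since $N$ has finitely many faces, $E$ is constant on these fibers. Let $\Pi(t,x)$ be the orthogonal projection onto $E^\perp$, and define on $M\times\mathbb R^n$

$$Q(t,x,p)=(t,x,\Pi(t,x)p).$$

Shrink so that $Q|_Y$ has constant rank. We will use the following lifting property.

(L) *If $\nu\in N$ and $dQ\,(\mathbf w+(0,0,\nu))\in dQ\,(T_yY)$, then there is $\nu'\in N$ with $\Pi\nu'=\Pi\nu$ and $\mathbf w+(0,0,\nu')\in T_yY$.*

Indeed, $\mathbf w+(0,0,\nu+e)\in T_yY$ for some $e\in E$. The cone $N_y$ contains a relative interior point $\nu_1$ of the face that spans $E$. Take $\nu'=\nu+e+s\nu_1$ with $s$ large.

*Stratification.* Stratify the set $\{(y,w):y\in Y,\ (x,w)\in\Omega(t)\}$ so that the following are constant on each stratum:

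- the active set;
- the ranks of all subfamilies of the $\nabla_uf_i$;
- the rank of the projection to $Y$;
- whether (13), with $w$ in place of $\hat u$, has a solution $\mu\ge0$ supported in the active set.

Where such a solution exists, we also require an analytic choice of it on the stratum. Shrink to avoid the images of the strata whose projection has rank less than $\dim Y$. Every remaining stratum projects submersively to $Y$.

*Secants.* Take $a\in S$, and $b_j\downarrow a$ in $S$ such that the averages of $u$ converge to some $\bar u$. Put $h_j=b_j-a$. The vector $(1,Ax+B\bar u+\varphi)$ at time $a$ is tangent to $M$. Lift it to the stratum through $(\gamma(a),\bar u)$, and choose an analytic curve in that stratum with this tangent, parametrized by $t$. Its $(x,w)$ component satisfies the hypotheses of Lemma 3.5.

Let $\alpha_i^j=\int_a^{b_j}d\lambda_i$ for $i\in\mathcal A$. These masses tend to zero. Lemma 3.4 and (5) give, with all coefficients evaluated at $a$,

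$$p(b_j)-p(a)=-h_jA^*p+\sum_i\alpha_i^jc_i+o(h_j),\qquad h_jB^*p=\sum_i\alpha_i^jd_i+o(h_j).$$

Split $\alpha^j=\beta^j+r^j$ as in (6). Along a subsequence, $r^j/h_j\to\bar\mu\ge0$, and $B^*p=\sum_i\bar\mu_id_i$. Put

$$\nu_j=\sum_i\beta_i^jc_i\in N,\qquad\mathbf w=\Big(1,\ Ax+B\bar u+\varphi,\ -A^*p+\sum_i\bar\mu_ic_i\Big).$$

Then

$$Q(\gamma(b_j))-Q(\gamma(a))=h_j\,dQ\,\mathbf w+(0,0,\Pi\nu_j)+o(h_j).$$

By the constant rank theorem, all limits of multiples of these secants lie in $dQ\,(T_{\gamma(a)}Y)$. Also, $\Pi N$ is closed because $N$ is polyhedral.

Suppose that $|\Pi\nu_j|/h_j\to\infty$ along a subsequence. Dividing by $|\Pi\nu_j|$ gives a limit $(0,0,\Pi\nu)$ with $\nu\in N$ and $\Pi\nu\ne0$. Property (L), with the zero vector in place of $\mathbf w$, gives $\nu'\in N_{\gamma(a)}\subset E$ with $\Pi\nu'\ne0$. This is impossible.

So $\Pi\nu_j/h_j\to\Pi\nu$ along a subsequence, for some $\nu\in N$. By (L) and (14), the system (13) is solvable at $(\gamma(a),\bar u)$, and hence on its whole stratum. A local analytic section of that stratum gives $\hat u$ and $\mu$ near $\gamma(a)$.

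Shrink so that the support $\mathcal A_+$ of $\mu$ is constant. If it were empty, the integral curves of (13) would satisfy $\dot p=-A^*p$ and $B^*p=0$. Then $p(t)\in V(t)^\perp$ for $t\in S$, contrary to Lemma 3.4. □

## 4. Proof of the Main Results

### 4.1. Proof of Theorem 2.2

We complete the contradiction by comparing $z$ with the analytic extremals.

Take flow-box coordinates $(t,\theta)$ on $Y$ for the vector field (13). They give analytic families $z^\theta=(x^\theta,u^\theta)$, $p^\theta$ and $\mu^\theta$. Each $z^\theta$ is an admissible process with active set $\mathcal A$. For every solution $(\xi,v)$ of the homogeneous dynamics,

$$\frac d{dt}\langle p^\theta,\xi\rangle=\sum_{i\in\mathcal A_+}\mu_i^\theta\,G_i(t,\theta)\cdot(\xi,v),\qquad G_i(t,\theta):=\nabla f_i(t,z^\theta(t)).\tag{15}$$

The columns of $\partial_\theta z^\theta$ are such solutions, and $G_i\cdot\partial_\theta z^\theta=0$ for $i\in\mathcal A$.

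*Step 1: coordinates.* Put $G=(G_i)_{i\in\mathcal A_+}$. Choose finitely many times $t_1,\dots,t_s$ for which the maximal rank of $\theta\mapsto(G(t_1,\theta),\dots,G(t_s,\theta))$ is as large as possible. Shrink so that this rank is attained everywhere. The rank theorem gives coordinates $\theta=(\kappa,\vartheta)$ on a box such that $G$ depends only on $(t,\vartheta)$ and

$$\partial_\vartheta G(\cdot,\vartheta)\,\vartheta_1\equiv0\ \text{ on a time interval}\quad\Longrightarrow\quad\vartheta_1=0.\tag{16}$$

Either group of coordinates may be absent.

Let $W(t,\vartheta)$ be the span of the columns of $\partial_\theta p^{(\kappa',\vartheta)}(t)$ over all $\kappa'$. For $\theta=(\kappa,\vartheta)$, put

$$Z(\theta)=\big\{\tau:\ \langle p^{(\kappa',\vartheta)}(t)-p^\theta(t),\ \partial_\theta x^\theta(t)\tau\rangle=0\ \text{ for all }\kappa'\big\}.$$

By (15), the pairings in this definition do not depend on $t$. By analyticity, $W$ and $Z$ do not change when the box for $\kappa'$ is reduced. On $Z(\theta)$ consider the bilinear form

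$$\mathcal B_t(\tau,\tau')=\langle\partial_\theta p^\theta(t)\tau,\ \partial_\theta x^\theta(t)\tau'\rangle,$$

and let $\mathcal K(t,\theta)$ be the intersection of its left and right kernels.

Shrink so that $W$, $Z$ and $\mathcal K$ have constant dimension. Arrange also that the orthogonal projection of $x^{(\kappa,\vartheta)}(t)$ onto $W(t,\vartheta)$ has constant rank with respect to $\kappa$.

Fix $a\in S$, and translate the coordinates so that $\gamma(a)$ corresponds to $\theta=0$. Let $b\downarrow a$ in $S$ and put $h=b-a$. Then $\gamma(b)$ corresponds to some $\theta=(\kappa,\vartheta)$ tending to $0$. Put $\varepsilon=|\vartheta|$ and $\delta=(\xi,v)=z-z^0$.

*Step 2: monotonicity.* For $i\in\mathcal A_+$, let $\sigma_i=-G_i(t,0)\cdot\delta\ge0$. By (3), (15) and convexity,

$$\Gamma_1:=\langle p(b),\xi(b)\rangle=\sum_i\int_a^b\nabla f_i(t,z)\cdot\delta\,d\lambda_i\ge0,$$

$$\Gamma_2:=-\langle p^0(b),\xi(b)\rangle=\sum_{i\in\mathcal A_+}\int_a^b\mu_i^0\sigma_i\,dt\ge0 .$$

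Let $\Delta(t)=\langle p^\theta(t)-p^0(t),x^\theta(t)-x^0(t)\rangle$. Then $\Delta(b)=\Gamma_1+\Gamma_2$. The same computation with $z^\theta$ in place of $z^0$ gives

$$-\Delta(a)=\big[\langle p-p^\theta,x-x^\theta\rangle\big]_a^b\ge0 .$$

Furthermore,

$$\dot\Delta=\sum_{i\in\mathcal A_+}\big(\mu_i^\theta G_i(t,\theta)-\mu_i^0G_i(t,0)\big)\cdot(z^\theta-z^0),$$

and convexity gives $G_i(t,\theta)\cdot(z^\theta-z^0)\ge0\ge G_i(t,0)\cdot(z^\theta-z^0)$. Thus $\dot\Delta$ is a nonnegative analytic function of $(t,\theta)$. It vanishes when $\vartheta=0$, because the two gradients then coincide. Hence $\dot\Delta\le C\varepsilon^2$, and

$$\Gamma_1+\Gamma_2\le Ch\varepsilon^2.\tag{17}$$

If $\varepsilon=0$, then $\sigma_i=0$ a.e. on $(a,b)$ for $i\in\mathcal A_+$. This contradicts Lemma 3.1(ii). So $\varepsilon>0$ for all $b$ under consideration.

*Step 3: two orthogonality estimates.* We claim that

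$$\langle p^\theta(b)-p^0(b),\ \partial_\theta x^0(b)\tau\rangle=o(\varepsilon)\quad\text{for each }\tau,\tag{18}$$

$$\operatorname{proj}_{W(b,0)}\big(x^\theta(b)-x^0(b)\big)=o(\varepsilon).\tag{19}$$

By (3) and (15), the left side of (18) equals

$$\sum_i\int_a^b\nabla f_i(t,z)\cdot\partial_\theta z^0\tau\,d\lambda_i .$$

For $i\in\mathcal A$, we may subtract $G_i(t,0)$ from the gradient. Apply (1) to the remainder of $f_i$ over its tangent plane at $z$. This gives, $\lambda_i$-a.e.,

$$|\nabla f_i(t,z)-G_i(t,0)|^2\le C\,\nabla f_i(t,z)\cdot\delta .$$

For $i\notin\mathcal A$, we have $\nabla f_i(t,z)\cdot\delta\ge c$, again $\lambda_i$-a.e. By the Cauchy–Schwarz inequality, the whole sum is $O(\sqrt{\Gamma_1})$. Now (17) gives (18).

For (19), let $q$ be a column of $\partial_\theta p^{(\kappa',0)}$. Differentiate (15) with respect to the parameter at $(\kappa',0)$. Since $G$ does not depend on $\kappa$,

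$$|\langle q(b),\xi(b)\rangle|\le C\sum_{i\in\mathcal A_+}\int_a^b\big(\sigma_i+|\partial_\theta G_i(t,0)^*\delta|\big)\,dt .$$

The function $\theta'\mapsto-G_i(t,\theta')\cdot(z-z^{\theta'})$ is nonnegative. At $\theta'=0$ it has value $\sigma_i$ and gradient $-\partial_\theta G_i(t,0)^*\delta$. By (1), the integrand above is at most $C\sqrt{\sigma_i}$. Therefore

$$|\langle q(b),\xi(b)\rangle|\le C\sqrt{h\Gamma_2}=o(\varepsilon).$$

Finitely many such columns form a basis of $W(t,0)$ for $t$ near $a$. This proves (19).

*Step 4: a vector in the kernel.* Put $\Psi_t(\theta')=\operatorname{proj}_{W(t,0)}x^{\theta'}(t)$. By (19),

$$\Psi_b(\kappa,0)-\Psi_b(0,0)=-\partial_\vartheta\Psi_a(0)\,\vartheta+o(\varepsilon).$$

The map $(t,\kappa')\mapsto(t,\Psi_t(\kappa',0))$ has constant rank. Hence $\Psi_b(\kappa,0)=\Psi_b(\tilde\kappa,0)$ for some $\tilde\kappa=O(\varepsilon)$. Along a subsequence, $(\tilde\kappa,\vartheta)/\varepsilon$ converges to a vector $\tau=(\kappa_1,\vartheta_1)$ with

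$$|\vartheta_1|=1,\qquad\partial_\theta x^0(a)\tau\perp W(a,0).$$

The space $W(a,0)$ contains the range of $\partial_\theta p^0(a)$ and all the differences $p^{(\kappa',0)}(a)-p^0(a)$. So $\tau\in Z(0)$ and $\mathcal B_a(\cdot,\tau)=0$.

Now let $\tau'\in Z(0)$, and write

$$p^\theta(b)-p^0(b)=\big(p^{(\kappa,0)}(b)-p^0(b)\big)+\partial_\vartheta p^0(a)\,\vartheta+o(\varepsilon).$$

The first term is orthogonal to $\partial_\theta x^0(b)\tau'$. Hence (18) gives $\langle\partial_\vartheta p^0(a)\vartheta_1,\partial_\theta x^0(a)\tau'\rangle=0$. Differentiating the definition of $Z(0)$ in $\kappa'$ gives the same identity for $\partial_\kappa p^0(a)\kappa_1$. Thus $\mathcal B_a(\tau,\tau')=0$, and we have shown that $\tau\in\mathcal K(a,0)$.

*Step 5: the kernel does not move.* Differentiating (15) gives, at $\theta=0$,

$$\dot{\mathcal B}_t(\tau',\tau'')=\sum_{i\in\mathcal A_+}\mu_i^0\,\big\langle\nabla^2f_i(t,z^0)\,\partial_\theta z^0\tau',\ \partial_\theta z^0\tau''\big\rangle .\tag{20}$$

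This form is symmetric and positive semidefinite.

Let $e(t)$ be a smooth section of $\mathcal K(t,0)$. Differentiating $\mathcal B_t(e,e)=0$ gives $\dot{\mathcal B}_t(e,e)=0$, and so $\dot{\mathcal B}_t(e,\cdot)=0$. Differentiating the two kernel equations then gives $\dot e(t)\in\mathcal K(t,0)$. Hence $\mathcal K(t,0)$ is independent of $t$ near $a$.

In particular, $\dot{\mathcal B}_t(\tau,\tau)=0$ for all $t$ near $a$. By (20),

$$\partial_\theta G_i(t,0)\tau=\nabla^2f_i(t,z^0)\,\partial_\theta z^0\tau=0\qquad(i\in\mathcal A_+).$$

By (16), $\vartheta_1=0$. This contradicts $|\vartheta_1|=1$, so $\Sigma$ is countable. □

### 4.2. Proof of Theorem 2.1

Add a scalar state $x_{n+1}$ and a scalar control $u_{m+1}$, with

$$\dot x_{n+1}=u_{m+1},\qquad\ell(t,x,u)-u_{m+1}\le0 .$$

Lift the given process by taking $x_{n+1}(0)=0$ and $u_{m+1}=\ell(t,x,u)$. Add constant bounds on all the variables that the lifted process $z$ satisfies. Let $\mathcal T$ be the set of admissible processes of this enlarged system with the same endpoints as $z$.

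Every member of $\mathcal T$ projects to an admissible process of (P) with the required endpoints and no larger cost. It therefore suffices to approximate $z$ in $L^1$ by countably piecewise analytic members of $\mathcal T$.

By Theorem 2.2, $\Sigma$ is countable and compact. Cover its complement by countably many intervals $I_j$ as in Definition 2.2, with corresponding processes $z_j\in\mathcal T$. For small $\epsilon>0$, the process

$$\tilde z=(1-\epsilon)z+\epsilon\sum_{j\ge1}2^{-j}z_j\in\mathcal T$$

is close to $z$. By convexity, its reduced constraints are uniformly negative on each $I_j$. Divide $[0,1]\setminus\Sigma$ into nonoverlapping compact intervals, each contained in some $I_j$, whose endpoints accumulate only in $\Sigma$.

On one such interval, write $\tilde z$ in reduced coordinates $(y,v)$. Mollify $v$, and approximate the result uniformly by polynomials. By Jensen's inequality and uniform continuity, this gives uniformly bounded polynomial controls $v_s\to v$ in $L^1$ for which the constraints at $(t,y(t),v_s(t))$ are at most $-c<0$. The trajectories with the same initial state converge uniformly to $y$.

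The errors at the final time lie in the finite-dimensional range of the linear control-to-endpoint map. By density, polynomial controls already generate this range. The errors can thus be cancelled by polynomial corrections that tend uniformly to zero. For large $s$, we obtain an admissible analytic process on the interval, with the same endpoints as $\tilde z$ and as close to it in $L^1$ as we wish.

Make this replacement on every interval, with summable errors. The resulting control is bounded because of the added bounds. The intervals cover $[0,1]$ up to a countable set. By the variation of constants formula, the new trajectory therefore agrees with the old one at all their endpoints and at $t=1$. So the new process belongs to $\mathcal T$. It is analytic outside the union of $\Sigma$ with those endpoints, which is a countable compact set. □

## 5. Discussion of the Main Results and Examples

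### 5.1. Normal multipliers away from a countable set

Let $z^*$ be any optimal solution of (P) with finite cost. Add inactive bounds on the variables, and apply Theorem 2.2 to the processes with the same endpoints as $z^*$.

Near a regular time, take a small compact interval $[a,b]$. Consider the processes with these endpoints that are admissible outside $[a,b]$ and have the reduced form on $[a,b]$. On this convex set, the reduced constraints on $[a,b]$ have a Slater point. By [18, Section 8.3], $z^*$ minimizes a Lagrangian on this set, with positive multipliers in $L^\infty([a,b])^*$ and cost multiplier equal to $1$.

Thus, for analytic data, a normal multiplier rule for the reduced system holds near all but countably many times without any qualification hypothesis. The next example shows that these local multipliers need not come from a single costate of bounded variation.

### 5.2. Examples

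**Example 5.1.** Minimize $\int_0^1u\,dt$ subject to

$$\dot x=2t-1,\qquad x(0)=\tfrac14,\qquad u^2\le x\le1 .$$

The solution is $x=(t-\frac12)^2$, $u=-|t-\frac12|$. The optimality conditions of [7] would require the multiplier $\mu=1/|2t-1|$ and $\dot p=-\mu$ a.e. No arc of bounded variation satisfies this. Theorem 2.2 applies, and $t=\frac12$ is the only interior time that is not regular.

**Example 5.2.** *Countable* cannot be replaced by *finite*. Consider Fuller's problem of minimizing $\int_0^1x_1^2\,dt$ subject to $\dot x_1=x_2$, $\dot x_2=u$ and $u^2\le1$. For a small nonzero initial state, the unique optimal control has infinitely many discontinuities [25].

**Example 5.3.** *Analytic* cannot be replaced by $C^\infty$. Let $F\subset[0,1]$ be a Cantor set of positive measure. Choose $\psi\in C^\infty$ that vanishes on $F$ and has a simple zero in each gap of $F$. Minimize $\int_0^1u^2dt$ subject to

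$$\dot x=u,\qquad x(0)=0,\qquad\psi(t)-u\le0 .$$

The unique optimal control is $\max\{\psi,0\}$. It has a corner in every gap, so it is not $C^1$ near any point of $F$.

## 6. Conclusion

For linear-convex problems with analytic data, every admissible process with bounded control can be replaced, with the same endpoints and no larger cost, by one that is analytic outside a countable compact set. Nonregular mixed constraints, implicit equalities and abnormality do not change this conclusion, because interior feasibility can be restored locally at all but countably many times.

We have not bounded the Cantor–Bendixson rank of the exceptional set, and we make no regularity claim for a global costate. The proof also uses that each constraint function is analytic and convex on the whole space. It therefore does not cover general second-order cone or semidefinite constraints.
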